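# Hierarchical Clustering Oracles without Clusterability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering oracle reports the position of any queried vertex in a fixed clustering tree, without reading the whole graph. Kapralov, Kumar, Lattanzi and Mousavifar [SODA'23] built such an oracle for graphs with a planted, balanced and well-separated hierarchy of expanders. We give an oracle that needs no structural promise.

Normalize Dasgupta's cost to lie in $[0,1]$, and let $\mathrm{opt}$ be its minimum. For every $d$-regular graph with $d\le n$, our oracle has expected preprocessing and query time $\widetilde O(\sqrt{dn}/\epsilon^4)$. Its tree has expected cost $O(\sqrt{\mathrm{opt}\cdot\log n}+\epsilon)$.

For graphs whose $(k+1)$-st normalized Laplacian eigenvalue is at least $\lambda$, we obtain expected approximation ratio $O(\lambda^{-1}\log n\sqrt{\log k})$ in time $\sqrt{dn}\cdot\mathrm{poly}(k,\log n,1/\lambda)$. This covers every graph that splits into $k$ expanders, whatever their sizes and outer conductances. We also show that, in time $\sqrt n\cdot\mathrm{polylog}\,n$, the factor $\log n$ in the first bound cannot be replaced by $o(\log n/\log\log n)$.

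## 1 Introduction

A clustering oracle answers questions about a clustering of a large graph after reading a small part of it. Work on such oracles grew out of expansion testing [GR02, CPS15, CKK+18]. It usually assumes that the input is *$k$-clusterable*: the vertices split into $k$ expanders with few edges between them [Pen20, GKL+21, KKW26].

A *hierarchical* clustering is a rooted tree whose leaves are the vertices. Its quality is commonly measured by Dasgupta's cost [Das16]. Kapralov, Kumar, Lattanzi and Mousavifar [KKLM23] asked for a sublinear time hierarchical clustering oracle for $k$-clusterable graphs. They achieved a constant approximation ratio in time $(dk)^{O(1)}n^{1/2+O(\gamma)}$ for a subclass. In that subclass the clusters form a tree with bounded branching and balanced splits, and conductances change by a small factor $\gamma$ between levels.

Their algorithm uses these assumptions to find a spectral gap at every level. Dasgupta's cost, however, is defined for every graph, and a graph can have a cheap tree without having any spectral gap. This suggests a broader question.

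> Can one access a cheap hierarchical clustering in sublinear time, knowing only that one exists?

We answer it with a guarantee of Cheeger type.

**Theorem 1** (Informal version of Theorem 2 and Corollary 1). *There is an oracle with running time $\approx\sqrt n/\epsilon^4$ whose tree, on every bounded-degree graph, has expected normalized cost $O(\sqrt{\mathrm{opt}\cdot\log n}+\epsilon)$. On bounded-degree graphs that split into $k$ expanders of constant inner conductance, expected approximation ratio $O(\log n\sqrt{\log k})$ is achievable in time $\approx k^{O(1)}\sqrt n$.*

### 1.1 Problem Statement and Main Definitions

Throughout, $G=(V,E)$ is $d$-regular with $V=[n]$ and $d\le n$. Loops and parallel edges are allowed, so any graph of maximum degree $d$ can be padded to this form. A *probe* returns the $i$-th neighbor of a vertex. A *random edge* $(x,y)$ consists of a uniform vertex $x$ and a uniform neighbor $y$ of $x$. Two graphs are *$\beta$-close* if they differ in at most a $\beta$ fraction of their adjacency list entries.

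**Definition 1** (Normalized Dasgupta cost). Let $T$ be a rooted tree with leaf set $V$. Write $T[x\vee y]$ for the set of leaves below the lowest common ancestor of $x$ and $y$, and put $u_T(x,y)=|T[x\vee y]|/n$. Then
$$\mathrm{cost}(T)=\mathbb E\,u_T(x,y)=\Pr\big[w\in T[x\vee y]\big],\tag{1}$$
where $(x,y)$ is a random edge and $w$ is an independent uniform vertex. Let $\mathrm{opt}=\min_T\mathrm{cost}(T)$.

For a loopless graph, the usual Dasgupta cost is $\frac{dn^2}{2}\mathrm{cost}(T)$. Since $u_T\ge1/n$, we always have $\mathrm{opt}\ge 1/n$.

**Definition 2** (Hierarchical clustering oracle). After preprocessing, an oracle maps each queried vertex $x$ to a finite sequence, its *address*. The address depends only on $G$, $x$ and a random string. The oracle's tree is the trie of all addresses, with each vertex attached as a leaf below its address.

We assume random access to the string and unit-cost arithmetic. All running times and costs are expectations over the string.

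**Definition 3** (Partition profile). For $\sigma\in[1/n,1]$, let $\rho(\sigma)$ be the least probability that a random edge is cut, over all partitions of $V$ into parts of size at most $\sigma n$.

**Definition 4** (Unspread mass). Let $X_0,X_1,\dots$ be the lazy random walk from a uniform vertex. Let $p^t_x$ be the law of $X_t$ given $X_0=x$. Define
$$\eta_t(k)=\Pr\big[p^t_{X_0}(X_t)>k/n\big].$$

### 1.2 Main Results

Our main result makes no assumption on the structure of $G$.

**Theorem 2.** *For every $\epsilon\in(0,1/2]$ there is a hierarchical clustering oracle with preprocessing and query time $\widetilde O(\sqrt{dn}/\epsilon^4)$. On every $d$-regular graph, its tree $T$ satisfies the following.*

1. $\mathbb E\,\mathrm{cost}(T)=O\big(\sqrt{\mathrm{opt}\cdot\log n}+\epsilon\big)$.
2. *For every $\sigma\in[1/n,1]$, over the choice of $T$ and a random edge,*
$$\Pr[u_T(x,y)>2\sigma]=O\Big(\big(\sqrt{\rho(\sigma)\log n}+\epsilon\big)\cdot\log\tfrac{\log n}{\epsilon}\Big).$$

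Item 2 bounds the fraction of edges cut by the partition into maximal subtrees with at most $2\sigma n$ leaves. So one tree gives a bicriteria balanced partition at every size scale.

The square root disappears when random walks spread quickly.

**Theorem 3.** *For all integers $k\ge2$, $t\ge1$ and every $\epsilon\in(0,1/2]$, there is an oracle whose tree satisfies, on every $d$-regular graph,*
$$\mathbb E\,\mathrm{cost}(T)=O\Big(\sqrt{\log(k/\epsilon)}\cdot\big(t\cdot\mathrm{opt}+\eta_t(k)\big)+\epsilon\Big).$$
*Up to factors $\mathrm{poly}(t,\log(nk),1/\epsilon)$, a query takes time $\sqrt{dn/k}+d$ and preprocessing takes time $\sqrt{dnk}+dk$. Preprocessing also includes a computation of time $\mathrm{poly}(k/\epsilon)$ that makes no probes. Addresses are returned as pointers into a stored tree.*

**Corollary 1.** *Let $k\ge2$ and $\lambda>0$. There is an oracle with preprocessing and query time $\sqrt{dn}\cdot\mathrm{poly}(k,\log n,1/\lambda)$ that has the following guarantee. If $G$ is $\beta$-close to a $d$-regular graph with $\lambda_{k+1}\ge\lambda$, then*
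$$\mathbb E\,\mathrm{cost}(T)=O\Big(\frac{\log n\sqrt{\log k}}{\lambda}\Big)\cdot(\mathrm{opt}+\beta).$$

If $V$ splits into $k$ sets of inner conductance at least $\varphi$, then $\lambda_{k+1}\ge\varphi^2/2$ [KKLM23, Lemma 4]. Taking $\beta=0$ therefore gives ratio $O(\varphi^{-2}\log n\sqrt{\log k})$ on all $k$-clusterable graphs. No condition on sizes, outer conductances or hierarchy is needed.

We complement these results with a lower bound.

**Theorem 4.** *There is a constant $c>0$ for which the following holds. Let $d=1000$, let $N$ be large and even, let $2\le k\le\log N$, and put $n=kN$. Let $\mathcal G$ consist of the $d$-regular graphs that are $(2/k)$-close to a disjoint union of $k$ graphs, each with $N$ vertices and $\lambda_2\ge1/2$. Any oracle with expected cost at most $10^{-4}$ throughout $\mathcal G$ has preprocessing plus query time $\Omega(N^{1/2+c/k})$ on some graph in $\mathcal G$.*

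Graphs in $\mathcal G$ have $\mathrm{opt}\le3/k$. A large constant $k$ shows that the exponent $1/2$ in our running time is optimal. Next take $k=\lfloor\log N/(C\log\log N)\rfloor$ for a large constant $C$. This shows that in time $\sqrt n\cdot\mathrm{polylog}\,n$, neither the factor $\log n$ in Theorem 2(1) nor the factor multiplying $\mathrm{opt}+\beta$ in Corollary 1 can be replaced by $o(\log n/\log\log n)$.

**What is not proved.** Theorem 2(1) is informative only when $\mathrm{opt}\ll1/\log n$, and we do not show that its square root is necessary. On the class considered in [KKLM23], that paper obtains a constant ratio and recovers the planted tree, using a larger power of $n$. Our results do not imply those guarantees.

### 1.3 Related Work

**Hierarchical clustering.** Charikar and Chatziafratis [CC17] gave a polynomial time $O(\sqrt{\log n})$ approximation for Dasgupta's cost. Agarwal et al. [AKLP22] treat general graphs in the query model, and Manghiuc and Sun [MS21] treat well-clustered graphs. Both construct the whole tree and take time $\Omega(n)$.

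Apart from [KKLM23], the closest work is [KKLM22]. Using correctly labeled seed vertices, it estimates the optimal cost of a $k$-clusterable graph within a factor $O(\sqrt{\log k})$. It leaves open the design of oracles that respect the hierarchy. We use no seeds and give access to a tree.

**Flat clustering.** The oracles of [Pen20, GKL+21, KKW26] assume a planted partition, possibly perturbed. Kumar, Seshadhri and Stolman [KSS21] use truncated walks to build partition oracles for minor-free graphs, whose parts are small. Local clustering [ST13] applies to all graphs, but its running time grows with the volume of the cluster. Our cells can have linear size and are never listed.

**Techniques we borrow.** The entropy argument in Lemma 1 is known from the study of harmonic functions; see [BDKY15]. Lemma 2 is correlated sampling with exponential clocks [KT02, BNS13, AS19]. Miller, Peng and Xu [MPX13] use exponential shifts to partition graphs by distance. Our estimate of a single transition probability follows Banerjee and Lofgren [BL15]. Theorem 4 adapts the noisy parity construction of [CKK+18] to many clusters.

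The new ingredients are the local evaluation of the whole race of clocks and the analysis of the resulting cells against an arbitrary tree.

## 2 Technical Overview

Give every vertex $z$ an independent exponential clock $\tau_z$ of mean one. For a walk length $t$, assign $x$ to the *center*
$$c(x)=\arg\max_{z}\ p^t_x(z)/\tau_z.\tag{2}$$
Vertices with the same center form a *cell*.

**Few edges are cut.** The entropy of a walk never exceeds $\ln n$. This forces the distributions of typical neighbors to be at distance $O(\sqrt{\log n/t})$. Since neighbors use the same clocks, they usually choose the same center.

**Cells respect a cheap tree.** The pair $(x,c(x))$ has the law of the endpoints of a $t$-step walk. Hence a vertex is at expected distance at most $t\cdot\mathrm{opt}$ from its center in the optimal tree. A large cell cannot lie entirely near its center, so cells are typically small once $t\ll1/\mathrm{opt}$.

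**Computing the center.** We cannot estimate all of $p^t_x$. However, (2) needs $p^t_x(z)$ only to an accuracy proportional to $\tau_z$. The $i$-th smallest clock is about $i/n$, so its vertex needs a number of walks proportional to $1/i$. Summing over $i$, the whole race costs only a logarithmic factor more than its hardest entry. No bound on cell sizes or collision probabilities is needed.

**Putting it together.** For Theorem 2 we intersect the decompositions for geometrically decreasing $t$. For Theorem 3 we use a single $t$, learn the graph between the main cells by sampling, and cluster that graph offline.

## 3 Preliminaries

Let $A$ be the adjacency matrix, and let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of $I-A/d$. The lazy walk matrix $M=(I+A/d)/2$ is symmetric and doubly stochastic. We write $\mathrm{TV}$ for total variation distance. The notation $\widetilde O$ hides factors polylogarithmic in $n$ and the accuracy parameters.

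For every tree $T$, all vertices $x,y,z$ and every $r\ge0$,
$$u_T(x,z)\le\max\{u_T(x,y),u_T(y,z)\},\qquad \Pr_w[u_T(x,w)\le r]\le r.\tag{3}$$
The second inequality holds because the vertices $w$ in question, if there are any, form a subtree with at most $rn$ leaves.

We use two published results.

**Fact 1** ([CC17]). For a graph on $m$ vertices with nonnegative edge weights, a polynomial time algorithm finds a tree whose expected Dasgupta cost is $O(\sqrt{\log m})$ times the minimum.

Loops add the same amount to the cost of every tree, so they do not affect Fact 1.

**Fact 2** ([Fri08]). Fix $d\ge3$ and $\delta>0$. With probability $1-o(1)$, the union of $d$ independent uniform perfect matchings on $N$ vertices has second adjacency eigenvalue at most $2\sqrt{d-1}+\delta$.

## 4 Constructing the Oracles

Both oracles rest on the following theorem.

**Theorem 5** (Center oracle). *Let $t\ge1$ be an integer and let $\gamma,\theta\in(0,1]$. Algorithms 1 and 2 give access to a map $\hat c:V\to V$ such that $\Pr[\hat c(x)\ne c(x)]\le\gamma$ for every $x$. Preprocessing takes time $\widetilde O(1+n\theta t^2/\gamma^2)$. A query takes time*
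$$\widetilde O\big(dt/\theta+\min\{d,n\theta\}\,t^2/\gamma^2\big).$$

### 4.1 Algorithm

Put $\xi=\gamma/22$ and $b=t\theta/\xi$. Call $z$ a *landmark* if $\tau_z\le b$.

#### 4.1.1 Preprocessing Phase

**Algorithm 1** InitializeCenters$(G,t,\gamma,\theta)$

1. Generate the landmarks and their clocks.
2. From each landmark $z$, run
$$N_z=\left\lceil\frac{3t\theta\ln(2n/\xi)}{\xi^2\max\{\tau_z,\xi/n\}}\right\rceil$$
independent lazy walks $Z_0=z,Z_1,\dots,Z_t$.
3. Store the walks in a dictionary indexed by (step, vertex).

Each vertex is a landmark independently with probability $1-e^{-b}$. We can therefore list the landmarks by drawing the geometric gaps between them. By memorylessness, any other vertex has clock $b$ plus a fresh exponential variable, which we read from the random string when needed.

#### 4.1.2 Query Phase

**Algorithm 2** Center$(x)$

1. Set $a_0=\mathbb 1_x$.
2. For $s=1,\dots,t$, write $Ma_{s-1}=a_s+r_s$. Here $a_s$ keeps the entries that are at least $\theta$, and $r_s$ keeps the rest.
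3. If $z$ is a landmark, let $\hat p(z)$ be $a_t(z)$ plus the average of $\sum_{s=1}^t r_s(Z_{t-s})$ over the walks stored for $z$. Otherwise let $\hat p(z)=a_t(z)$.
4. Return $\hat c(x)=\arg\max_z\hat p(z)/\tau_z$, or $x$ if $\hat p=0$.

Step 3 computes only the nonzero values. It looks up $(t-s,v)$ for each $s$ and each $v$ in the support of $r_s$.

### 4.2 Few Edges Are Cut

**Lemma 1.** *For a random edge, $\mathbb E\,\mathrm{TV}(p^t_x,p^t_y)^2\le 2\ln n/t$.*

*Proof.* Let $H_s=H(X_s\mid X_0)$, with entropy measured in nats. By stationarity and the Markov property,
$$H_{s+1}-H_s=I(X_1;X_{s+1}\mid X_0).$$
By data processing, this quantity is nonincreasing in $s$. Since $0\le H_s\le\ln n$, we get $H_{t+1}-H_t\le\ln n/t$.

For distributions $p,q$ with midpoint $m$, Pinsker's inequality gives
$$H(m)-\frac{H(p)+H(q)}2=\frac{\mathrm{KL}(p\|m)+\mathrm{KL}(q\|m)}2\ge\frac{\mathrm{TV}(p,q)^2}2 .$$
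Now $p^{t+1}_x$ is the average of $(p^t_x+p^t_y)/2$ over the neighbors $y$ of $x$. By concavity of entropy, averaging over $x$ gives $H_{t+1}-H_t\ge\frac12\mathbb E\,\mathrm{TV}(p^t_x,p^t_y)^2$. ∎

**Lemma 2.** *The center $c(x)$ has law $p^t_x$, and $\Pr[c(x)\ne c(y)]\le2\,\mathrm{TV}(p^t_x,p^t_y)$.*

*Proof.* Write $p=p^t_x$ and $q=p^t_y$. The variables $\tau_z/p(z)$ are independent exponentials with rates $p(z)$, which gives the first claim. If $p(z),q(z)>0$, integrating over $\tau_z$ gives
$$\Pr[c(x)=c(y)=z]=\Big(\sum_v\max\Big\{\frac{p(v)}{p(z)},\frac{q(v)}{q(z)}\Big\}\Big)^{-1}\ge\frac{\min\{p(z),q(z)\}}{\sum_v\max\{p(v),q(v)\}}.$$
Summing over $z$, the centers agree with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎

### 4.3 Cells Respect Every Tree

**Lemma 3.** *Let $x$ be uniform. For every fixed tree $T$,*
$$\mathbb E\,u_T(x,c(x))\le t\cdot\mathrm{cost}(T).$$
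*A fixed partition that cuts a random edge with probability $\rho$ separates $x$ from $c(x)$ with probability at most $t\rho/2$.*

*Proof.* By Lemma 2, $(x,c(x))$ has the law of $(X_0,X_t)$. By (3), $u_T(X_0,X_t)\le\sum_{s<t}u_T(X_s,X_{s+1})$. Each term has mean $(1/n+\mathrm{cost}(T))/2\le\mathrm{cost}(T)$. For the second claim, each step crosses the partition with probability $\rho/2$. ∎

The next lemma turns small displacement into small cost. It is deterministic, so it allows any correlation between cut edges and cell sizes.

**Lemma 4.** *Let $T$ be a tree with leaf set $V$, let $f:V\to V$ be any map, and put $\Delta=\mathbb E_x\,u_T(x,f(x))$. Let $(x,y)$ be any random pair with uniform marginals, and let $w$ be uniform and independent of it. Then*

1. $\Pr[f(w)=f(x)]\le2\Delta$;
2. $\Pr\big[f(w)\in T[f(x)\vee f(y)]\big]\le\mathbb E\,u_T(x,y)+3\Delta$.

*Proof.* Write $u=u_T$. Define
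$$R=\max\{u(x,f(x)),\,u(x,y),\,u(y,f(y))\},\qquad R'=u(w,f(w)).$$
By (3), both $f(x)$ and $f(y)$ lie in the subtree $\{v:u(x,v)\le R\}$. Hence so does all of $T[f(x)\vee f(y)]$. The event in item 2 therefore implies $u(x,w)\le\max\{R,R'\}$.

Conditioning on $(x,y)$ and applying (3) to $w$ gives $\Pr[u(x,w)\le R]\le\mathbb ER$. Conditioning on $w$ and applying (3) to $x$ gives $\Pr[u(x,w)\le R']\le\mathbb ER'$. Adding the two bounds proves item 2. Item 1 follows in the same way with $R=u(x,f(x))$. ∎

### 4.4 Correctness of Algorithms 1 and 2 (Proof of Theorem 5)

Fix $x$ and write $p=p^t_x$.

**Lemma 5.** *With probability at least $1-2\xi$, every $z\in V$ satisfies*
$$|\hat p(z)-p(z)|\le\xi\max\{p(z),\tau_z\}.\tag{4}$$

*Proof.* Unrolling step 2 gives $p=a_t+\sum_{s=1}^tM^{t-s}r_s$. Hence
$$p(z)=a_t(z)+\mathbb E\sum_{s=1}^t r_s(Z_{t-s}),$$
where $Z$ is a lazy walk from $z$. The sum always lies in $[0,t\theta]$.

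If $z$ is not a landmark, the error is at most $t\theta=\xi b<\xi\tau_z$.

With probability at least $1-\xi$, all clocks are at least $\xi/n$. Condition on such clocks. For a landmark $z$, the sum has mean at most $\nu=\max\{p(z),\tau_z\}$. By the Chernoff bound, (4) fails for $z$ with probability at most
$$2\exp\Big(-\frac{\xi^2N_z\nu}{3t\theta}\Big)\le\frac{\xi}{n}.$$
A union bound over $z$ finishes the proof. ∎

*Proof of Theorem 5.* **Correctness.** Let $\alpha_1<\alpha_2\le\infty$ be the two smallest values of $\tau_z/p(z)$. Then $\alpha_1$ is exponential with mean one. Given $\alpha_1$ and the winner, $\alpha_2-\alpha_1$ is exponential with rate at most one.

Under (4), each score $\hat p(z)/\tau_z$ is within $\xi\max\{1/\alpha_1,1\}$ of $p(z)/\tau_z$. So $\hat c(x)\ne c(x)$ implies
$$1-\alpha_1/\alpha_2\le\kappa,\qquad\text{where }\kappa=2\xi(1+\alpha_1).$$
By Markov's inequality, $\Pr[\kappa>1/2]\le8\xi$. If $\kappa\le1/2$, the displayed inequality forces $\alpha_2-\alpha_1\le2\kappa\alpha_1$. This has probability at most $\mathbb E[2\kappa\alpha_1]=12\xi$. Including the failure probability of Lemma 5, the total is at most $22\xi=\gamma$.

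**Preprocessing time.** Set $N_z=0$ for non-landmarks. Since $\mathbb E[1/\max\{\tau_z,\xi/n\}]=O(\log(n/\xi))$, we have
$$\mathbb EN_z\le b+\widetilde O(t\theta/\xi^2)=\widetilde O(t\theta/\gamma^2).$$
The stored walks thus have expected total length $\widetilde O(n\theta t^2/\gamma^2)$.

**Query time.** Each $a_s$ has at most $1/\theta$ nonzero entries. So step 2 takes time $\widetilde O(dt/\theta)$, and step 3 looks up $O(dt/\theta)$ keys. These keys do not depend on the random string.

The expected number of walks stored under a key $(j,v)$ is
$$\sum_z\mathbb E[N_z]\,M^j(z,v)=\widetilde O(t\theta/\gamma^2).$$
The lookups therefore return $\widetilde O(dt^2/\gamma^2)$ entries in expectation. They also never return more than the whole dictionary. ∎

### 4.5 Proof of Theorem 2

Let $J$ be the least integer with $4^J\ge\ln n/\epsilon^2$. For $0\le j\le J$, put
$$t_j=4^j,\qquad \gamma_j=\frac{\sqrt{t_j}}{t_J},\qquad\theta_j=\gamma_j\sqrt{\frac d{nt_j}}.$$

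**Algorithm 3** Oracle$(x)$

1. In preprocessing, initialize independent center oracles $\hat c_0,\dots,\hat c_J$ with parameters $(t_j,\gamma_j,\theta_j)$.
2. On query $x$, return the address $(\hat c_J(x),\hat c_{J-1}(x),\dots,\hat c_0(x))$.

**Running time.** By Theorem 5, level $j$ costs $\widetilde O(\sqrt{dn}\,t_j^{3/2}/\gamma_j)=\widetilde O(\sqrt{dn}\,t_jt_J)$, both in preprocessing and per query. The sum over $j$ is $\widetilde O(\sqrt{dn}/\epsilon^4)$.

**Charging an edge.** Note that $\gamma_j\le t_j^{-1/2}$ and $\gamma_j\le t_j/t_J$. Let $q_j(x,y)=\Pr[\hat c_j(x)\ne\hat c_j(y)]$. Lemmas 1 and 2 and Theorem 5 bound its root mean square over a random edge:
$$\|q_j\|_2\le\sqrt{8\ln n/t_j}+2\gamma_j=O\Big(\sqrt{\log n/t_j}\Big).\tag{5}$$

Let $m_j(x)$ be the fraction of vertices in the $\hat c_j$-cell of $x$, and put $m_{J+1}\equiv1$. If the addresses of $x$ and $y$ first differ at level $j$, then $u_T(x,y)\le m_{j+1}(x)$. If they never differ, then $u_T(x,y)\le m_0(x)$.

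Let $\psi\ge0$ be nondecreasing. Since $\hat c_j$ is independent of $m_{j+1}$, Cauchy–Schwarz over the random edge gives
$$\mathbb E\,\psi(u_T(x,y))\le\mathbb E\,\psi(m_0(x))+\sum_{j=0}^J\|q_j\|_2\cdot\mathbb E\Big[\big(\mathbb E_x\,\psi(m_{j+1}(x))^2\big)^{1/2}\Big].\tag{6}$$

**Proof of item 1.** Put $\omega=\mathrm{opt}+1/t_J$. Let $Y_j=\mathbb E_x\,m_j(x)$, which is the sum of the squared relative sizes of the cells at level $j$. Apply Lemmas 3 and 4(1) to an optimal tree. They give $\mathbb EY_j\le2(t_j\,\mathrm{opt}+\gamma_j)$, and hence
$$\mathbb EY_j\le\min\{1,2t_j\omega\}.$$
This also holds for $j=J+1$ if we set $t_{J+1}=4t_J$, because $t_J\omega\ge1$.

Every cell has relative size at most $\sqrt{Y_j}$, so $\mathbb E_x\,m_j(x)^2\le Y_j^{3/2}$. Take $\psi(u)=u$ in (6), and use (5) and Jensen's inequality:
$$\mathbb E\,\mathrm{cost}(T)\le\min\{1,2\omega\}+O\big(\sqrt{\log n}\big)\sum_{j=0}^Jt_j^{-1/2}\min\{1,8t_j\omega\}^{3/4}.$$
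The summands increase geometrically while $8t_j\omega\le1$ and decrease geometrically afterwards. Each is at most $\sqrt{8\omega}$. Thus
$$\mathbb E\,\mathrm{cost}(T)=O\big(\sqrt{\omega\log n}\big)=O\big(\sqrt{\mathrm{opt}\cdot\log n}+\epsilon\big).$$

**Proof of item 2.** Fix a partition attaining $\rho=\rho(\sigma)$, and put $\omega'=\rho+2/t_J$. Let $B_j=\Pr_x[m_j(x)>2\sigma]$. In a cell with more than $2\sigma n$ vertices, more than half of the vertices lie outside the part containing the center. Lemma 3 therefore gives
$$\mathbb EB_j\le2(t_j\rho/2+\gamma_j)\le t_j\omega'.$$
Again, the final bound also holds for $j=J+1$.

Take $\psi(u)=\mathbb 1[u>2\sigma]$ in (6). By Jensen's inequality,
$$\Pr[u_T(x,y)>2\sigma]\le\min\{1,\omega'\}+\sum_{j=0}^J\|q_j\|_2\sqrt{4t_j\omega'}=O\big((J+1)\sqrt{\omega'\log n}\big).$$
Since $J+1=O(\log(\epsilon^{-1}\log n))$, the claim follows. ∎

### 4.6 Proof of Theorem 3

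We first describe the offline step. Let $W$ be a symmetric distribution on $L\times L$ with marginal $\mu$. For a tree $S$ with leaf set $L$, define
$$F_W(S)=\mathbb E_{(a,a')\sim W}\ \mu(S[a\vee a']).$$

**Lemma 6.** *Let $\widehat W$ be the symmetrized empirical distribution of $Q\ge2$ pairs from $L$. In time $\mathrm{poly}(Q)$ one can find a tree $\widehat S$ with*
$$\mathbb E\,F_{\widehat W}(\widehat S)\le O\big(\sqrt{\log Q}\big)\cdot\min_SF_{\widehat W}(S).$$
*Labels that occur in no pair are implicitly attached to the root.*

*Proof.* Let $I$ be the set of the $2Q$ endpoints of the pairs, each carrying its label. Define a weighted graph $H$ on $I$ through its random edge. Draw $(a,a')\sim\widehat W$, and then draw independent uniform endpoints with labels $a$ and $a'$. This edge has uniform marginals.

Take any tree $S$, delete its unused labels, and attach each endpoint below its label. The resulting tree on $I$ has $H$-cost at most $F_{\widehat W}(S)$. By Fact 1, we can find a tree $T'$ on $I$ with expected $H$-cost $O(\sqrt{\log Q})\min_SF_{\widehat W}(S)$.

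For each used label, choose a uniform representative among its endpoints. Let $f:I\to I$ send each endpoint to the representative of its label. Let $\widehat S$ be the restriction of $T'$ to the representatives.

For uniform $i$, the pair $(i,f(i))$ consists of two independent uniform endpoints with a common label $a$. Draw $a'\sim\widehat W(\cdot\mid a)$ and a uniform endpoint $i'$ with label $a'$. Both $(i,i')$ and $(f(i),i')$ are distributed as random edges of $H$. Hence (3) gives $\mathbb E\,u_{T'}(i,f(i))\le2\,\mathrm{cost}_H(T')$.

Finally, $F_{\widehat W}(\widehat S)$ is exactly the probability in Lemma 4(2) for $T'$, $f$ and a random edge of $H$. Its expectation is therefore at most $7\,\mathrm{cost}_H(T')$. ∎

Now put
$$\gamma=\frac{\epsilon}{\log_2(k/\epsilon)},\quad K=\Big\lceil\frac k{\gamma^2}\Big\rceil+1,\quad Q=\Big\lceil\frac{K\ln K}{\gamma^2}\Big\rceil,\quad\theta=\min\Big\{1,\sqrt{dk/n}\Big\}.$$

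**Algorithm 4** ContractAndCluster$(G,k,t,\epsilon)$

1. Initialize a center oracle $\hat c$ with parameters $(t,\gamma,\theta)$.
2. Define $L=\{z:\tau_z\le k/(\gamma n)\}\cup\{\bot\}$. Let $\ell(x)=\hat c(x)$ if $\hat c(x)\in L$, and let $\ell(x)=\bot$ otherwise.
3. Sample $Q$ independent random edges, label their endpoints by $\ell$, and compute $\widehat S$ by Lemma 6.
4. On query $x$, return the leaf $\ell(x)$ of $\widehat S$.

The set $L$ need not be listed. The running times follow from Theorem 5, since $Q=k\cdot\mathrm{poly}(\log k,1/\epsilon)$.

Let $W$ be the law of $(\ell(x),\ell(y))$ for a random edge. The oracle's tree has cost at most $F_W(\widehat S)$. We bound this quantity in three steps.

**Step 1: few labels suffice.** In the notation of Section 4.4, $\tau_{c(x)}=\alpha_1\,p^t_x(c(x))$. So $c(x)\notin L$ requires either $\alpha_1>1/\gamma$ or $p^t_x(c(x))>k/n$. For uniform $x$, Lemma 2 and Theorem 5 give
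$$\Pr[\ell(x)\ne c(x)]\le\eta_t(k)+2\gamma.\tag{7}$$
Also $\mathbb E|L\setminus\{\bot\}|\le k/\gamma$, so $|L|\le K$ with probability at least $1-\gamma$.

**Step 2: some tree on the labels is cheap.** Restrict an optimal tree $T^*$ to $L\setminus\{\bot\}$, and attach $\bot$ at the root. Suppose $\ell$ agrees with $c$ on $x$, $y$ and $w$. Then $\ell(w)$ lies below the lowest common ancestor of $\ell(x)$ and $\ell(y)$ exactly when $c(w)\in T^*[c(x)\vee c(y)]$. Lemmas 3 and 4(2), together with (7), yield
$$\mathbb E\min_SF_W(S)\le(3t+1)\,\mathrm{opt}+3\eta_t(k)+6\gamma.\tag{8}$$

**Step 3: the sample is accurate.** Condition on $\ell$ and $L$, with $|L|\le K$. The marginals $\hat\mu$ of $\widehat W$ and $\mu$ of $W$ satisfy $\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le\sqrt{K/Q}$.

For a fixed $S$, the function $(a,a')\mapsto\mu(S[a\vee a'])$ is symmetric and takes values in $[0,1]$. Up to unary nodes, there are $e^{O(K\log K)}$ trees on $L$. Hoeffding's inequality and a union bound therefore give
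$$\mathbb E\max_S|F_{\widehat W}(S)-F_W(S)|=O\Big(\sqrt{K\log K/Q}\Big)=O(\gamma).\tag{9}$$
The event $|L|>K$ adds at most $\gamma$ to this expectation.

Combining Lemma 6, (8) and (9),
$$\mathbb E\,F_W(\widehat S)=O\big(\sqrt{\log Q}\big)\cdot\big(t\cdot\mathrm{opt}+\eta_t(k)+\gamma\big).$$
Since $\log Q=O(\log(k/\epsilon))$, Theorem 3 follows. ∎

### 4.7 Proof of Corollary 1

Let $G'$ be the nearby graph, let $M'$ be its lazy walk matrix, and put $t=\lceil\ln n/\lambda\rceil$. Then
$$\sum_{x,z}M'^{\,t}(x,z)^2=\mathrm{Tr}\,M'^{\,2t}\le k+n(1-\lambda/2)^{2t}\le k+1.$$
Run stationary walks in $G$ and $G'$ with the same random choices. They agree for $t$ steps except with probability at most $t\beta$. By Cauchy–Schwarz, for any sets $U_x$ of size at most $sn$, the walk in $G$ satisfies
$$\Pr[X_t\in U_{X_0}]\le t\beta+\sqrt{(k+1)s}.\tag{10}$$

First take $k'=(k+1)^3$ and $U_x=\{z:p^t_x(z)>k'/n\}$. Then (10) gives
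$$\eta_t(k')\le t\beta+\frac1{k+1}.$$

Next take $U_x=\{z:u_{T^*}(x,z)\le2t\cdot\mathrm{opt}\}$ for an optimal tree $T^*$. By (3) we may use $s=2t\cdot\mathrm{opt}$. By Lemma 3 and Markov's inequality, the left side of (10) is at least $1/2$. One of the two terms on the right is then at least $1/4$, so
$$t(\mathrm{opt}+\beta)\ge\frac1{32(k+1)}.$$

Apply Theorem 3 with parameters $k'$, $t$ and $\epsilon=1/(k+1)$. Both $\eta_t(k')$ and $\epsilon$ are $O(t(\mathrm{opt}+\beta))$. The expected cost is therefore $O(t\sqrt{\log k})\cdot(\mathrm{opt}+\beta)$. ∎

## A Lower Bound (Proof of Theorem 4)

Let $B$ be the union of $d$ independent uniform perfect matchings on $[N]$. By Fact 2, $\lambda_2(B)\ge1/2$ with probability $1-o(1)$.

Orient the edges of $B$ and give each edge $e=(v,v')$ a permutation $\pi_e$ of $[k]$. The graph $G$ on $[N]\times[k]$ joins $(v,i)$ to $(v',\pi_e(i))$. Adjacency lists are ordered by matching. We compare two distributions.

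- **Null.** The $\pi_e$ are independent and uniform.
- **Planted.** Each $v$ receives an independent uniform permutation $\sigma_v$. Each edge is independently *noisy* with probability $1/k$, and *clean* otherwise. A noisy edge receives an independent uniform $\pi_e$. A clean edge receives $\pi_e=\sigma_{v'}\sigma_v^{-1}$.

In the planted case, clean edges preserve each of the $k$ sets $\{(v,\sigma_v(j)):v\in[N]\}$. So with probability $1-o(1)$, the graph is $(2/k)$-close to $k$ disjoint copies of $B$ and belongs to $\mathcal G$.

**Lemma 7.** *With probability $1-o(1)$, a null graph has $\mathrm{opt}\ge1/27$.*

*Proof.* Condition on $B$ with $\lambda_2(B)\ge1/2$. Fix a set $U$ of density $\bar s\in[1/3,2/3]$, and let $s(v)$ be its density in $\{v\}\times[k]$. The expected fraction of edges cut by $U$ is
$$2\,\mathbb E_{(v,v')}\big[s(v)(1-s(v'))\big]\ge2\bar s(1-\bar s)-\mathrm{Var}(s)\ge\bar s(1-\bar s)\ge2/9.$$

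Expose the $dn/2$ permutation values one at a time. Each changes the conditional expectation of the cut size by at most $2$. By Azuma's inequality, $U$ cuts less than $1/9$ of the edges with probability at most $e^{-dn/1296}$. Since $1000/1296>\ln2$, a union bound covers all such $U$.

In any tree, the maximal subtrees with at most $n/3$ leaves partition the vertex set. Some union of them has density in $[1/3,2/3]$. Every edge leaving this union has $u_T>1/3$, so the tree has cost at least $1/27$. ∎

**Lemma 8.** *Let $g=\lfloor\ln N/(10\ln d)\rfloor$ and $q\le\frac1{10}\sqrt N\,e^{g/(4k)}$. An algorithm making $q$ probes distinguishes the two distributions with advantage at most $0.06+o(1)$.*

*Proof.* We may assume that the algorithm is deterministic and that a probe reveals an edge of $B$ together with its whole permutation. Let $F$ be the revealed subgraph of $B$. In the null case, also mark edges as clean or noisy, independently of everything else.

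In the planted case, the permutations on any forest of clean edges are independent and uniform. Hence any outcome (base graph, marking and transcript) in which the clean edges of $F$ form a forest has the same probability in both cases. It suffices to bound the null probability that $F$ contains a clean cycle.

Note that $q\le N^{3/5}$. In the null case, a newly revealed edge ends at a uniform vertex among at least $N/2$ candidates. It closes a cycle with probability at most $4q/N$. So the cycle rank $r$ of $F$ satisfies $\mathbb Er\le4q^2/N$.

A new edge closes a cycle of length at most $2g+1$ with probability at most $2d^{2g+1}/N\le2dN^{-4/5}$. So with probability $1-o(1)$, the girth of $F$ exceeds $2g+1$.

Fix such an $F$ with $r\ge1$, and fix a spanning forest. Every cycle uses one of the $r$ remaining edges. It therefore contains a path of length $g$ in the $2$-core of $F$ that starts at a designated endpoint of that edge.

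By the girth condition, the paths of length $g$ from one vertex form a tree. The number of such paths is at most
$$2+\sum_{v\in\text{2-core}}(\deg v-2)\le2r.$$
The marking is independent of $F$. So the conditional probability of a clean cycle is at most
$$\min\{1,\,2r^2e^{-g/k}\}\le\sqrt2\,r\,e^{-g/(2k)}.$$
The expectation of this bound is at most $4\sqrt2/100<0.06$. ∎

*Proof of Theorem 4.* Suppose the oracle has expected preprocessing and query time at most $R$ throughout $\mathcal G$. Cut off preprocessing and each query after $10^4R$ steps, and return a default address whenever either is cut off. The truncated oracle defines a tree on every graph.

On graphs in $\mathcal G$, truncation changes any given address with probability at most $2\cdot10^{-4}$. The event in (1) is determined by three vertices and their addresses. So the expected cost remains at most $10^{-3}$.

On a planted graph, the cost is then at most $1/50$ with probability $0.95-o(1)$. On a null graph, it is at least $1/27$ with probability $1-o(1)$ by Lemma 7. Sampling a constant number of triples in (1) thus distinguishes the two cases with advantage at least $1/2$, using $O(R)$ probes. Lemma 8 gives
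$$R=\Omega\big(\sqrt N\,e^{g/(4k)}\big)=\Omega\big(N^{1/2+c/k}\big).\qquad∎$$
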